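# Asymptotically Efficient Spectral Cut-Off Characterizes $l^p$ among Symmetric Sequence Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A choice of the regularization parameter is called efficient if, for every solution with infinitely many nonzero coefficients, its error is $1+o(1)$ times the error of the best parameter, in probability and in all moments. For spectral cut-off in Gaussian white noise of known level we determine all pairs of a compact injective operator and a symmetric norm or $q$-norm on the coefficients which admit an efficient choice. The norm has to be an $l^p$-norm with $0<p<\infty$, and the singular values have to satisfy an explicit growth condition. For singular values of order $k^{-\beta}$ we also find the optimal order of the $o(1)$ term, which is logarithmic unless $p$ is an even integer, and we show that the best constant in probability for the maximum norm is the golden ratio.

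**AMS-Classification:** 47A52, 65J22, 62G05, 46B45

**Keywords:** Regularization in metric spaces, balancing principle, oracle inequality, symmetric norms, $l^p$-spaces

## 1 Introduction

Let $A$ be a compact injective linear operator between infinite-dimensional real Hilbert spaces. We want to solve

$$Ax=y^0 \tag{1}$$

from data $y^\delta=y^0+\delta\xi$, where $\xi$ is Gaussian white noise and $\delta$ is known. A regularization method [1] produces approximations $x_n^\delta$, $n\in\mathbb N$, and the index $n$ must be selected from the data. The metric in which the error matters need not be the Hilbert space metric.

Bauer and Munk [3] carried the balancing principle of Lepskij [2] over to metric spaces. For spectral cut-off in $l^p$ they reached the optimal rate up to a logarithmic factor. In Hilbert spaces much more is possible. Unbiased risk estimation [4] and its variants match the best parameter up to a factor $1+o(1)$; see [5], [6] for regression, [7] for mildly ill-posed problems and [8] for general spectra. These results rest on expanding a square. For other $L^p$-losses the general selection rules [9], [10], [11] have leading constants larger than one, namely $3$ in [9] and [10]. Plug-in rules such as [12] reach the constant one under fixed smoothness assumptions.

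We ask in which metrics, and for which operators, the parameter can be chosen with no asymptotic loss at all. We answer this for spectral cut-off and all symmetric norms and $q$-norms on the coefficients of $x$, a class which contains the Orlicz and Lorentz sequence norms. Following [5] and [6], we require the factor $1+o(1)$ for every $x$ with infinitely many nonzero coefficients.

The main result is Theorem 15. It states that this is possible, in probability and in all moments, if and only if the norm is an $l^p$-norm with $0<p<\infty$ and the effective dimension of the propagated noise grows faster than the logarithm of its size. No other symmetric norm admits such a choice for any operator, not even in probability. For singular values $\exp(-k^a)$ the factor $1+o(1)$ is attainable in $l^p$ in probability exactly when $a<1$, and additionally in all moments exactly when $a<\min\{1/2,\,2/(p+2)\}$. To our knowledge the necessity of the spectral condition is new also for $p=2$.

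For singular values of order $k^{-\beta}$ we obtain three further results.

- If $n_*$ is the best deterministic cut-off, the optimal worst-case order of the $o(1)$ term is $n_*^{-1/p}$ for even integers $p$ and $(\ln n_*)^{-p/2}$ for all other $p$ (Theorem 16).
- In the maximum norm the best constant in probability is $(1+\sqrt5)/2$ (Theorem 9).
- If $\beta>1/p$, the constant one is attainable in probability in $l^p$ for Tikhonov and Landweber regularization on a polynomial parameter grid (Theorem 17).

By contrast, the constant one is unattainable for spectral cut-off in the function space $L^p(0,1)$, $p\ne2$; for $p>2$ we assume here that the singular functions span this space (Theorem 10).

Several ingredients are taken from earlier work. Our rule estimates $\sum|x_k|^p$ almost without bias. That problem, its logarithmic accuracy, the special role of even $p$ and lower bounds by nearly indistinguishable priors go back to [13], [14], [15]. We use a deconvolution kernel [16] for it. The two-point argument in Lemma 7 is of the type introduced in [2]. The last step of Lemma 8 is Bohnenblust's characterization of $l^p$ [17], and the oscillating functions in Theorem 10 are those of Opial [18].

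Section 2 fixes the model and the notion of efficiency. Section 3 derives the necessary conditions. Section 4 constructs the rule in $l^p$ and proves the main theorem and the rates.

## 2 Assumptions

### 2.1 Preliminaries and Notation

Let $(\lambda_k,\phi_k,\psi_k)$ be a singular system of $A$ with $\lambda_1\ge\lambda_2\ge\dots>0$, and put $\sigma_k=1/\lambda_k$, so that $\sigma_k\to\infty$. We identify $x$ with the sequence $x_k=\langle x,\phi_k\rangle$. The data are

$$z_k=\sigma_k\langle y^\delta,\psi_k\rangle=x_k+\delta\sigma_k\xi_k \tag{2}$$

with independent $\mathcal N(0,1)$ variables $\xi_k$. We write $x_{\le n}$ and $x_{>n}$ for $x$ with the remaining coordinates set to zero, $e_k$ for the unit vectors, $c_{00}$ for the finitely supported sequences and $|\cdot|_2$ for Hilbert norms. The spectral cut-off solution is $x_n^\delta=z_{\le n}$, $n\ge1$. Thus

$$x_n^\delta-x=\delta N_n-x_{>n},\qquad N_n=(\sigma_1\xi_1,\dots,\sigma_n\xi_n,0,\dots).$$

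Generic constants $C,c>0$ never depend on $x$, $\delta$ or $n$, and $\asymp$ denotes equality up to such constants.

We use two standard facts. If $B\subset\mathbb R^n$ is closed and has standard Gaussian measure at least $1/2$, then (see [19])

$$\mathbb P\{\operatorname{dist}((\xi_1,\dots,\xi_n),B)>t\}\le e^{-t^2/2}. \tag{3}$$

If $E$ is an event defined through the data and $s=|A(x-x')|_2/\delta$, then

$$|\mathbb P_x(E)-\mathbb P_{x'}(E)|\le s,\qquad \mathbb P_x(E)^2\le e^{s^2}\,\mathbb P_{x'}(E). \tag{4}$$

### 2.2 Metric and Noise Behavior

**Assumption 1** (Symmetric Metric). *The functional $\|\cdot\|$ on $c_{00}$ is absolutely homogeneous and invariant under permutations, and $\|e_1\|=1$. If $|u_k|\le|v_k|$ for all $k$, then $\|u\|\le\|v\|$. For some $q\in(0,1]$, $d(u,v)=\|u-v\|^q$ is a metric.*

We put $\|x\|=\sup_n\|x_{\le n}\|$ and $\mathcal X=\{x\in l^2:\|x_{>n}\|\to0\}$. Assumption 1 is in force everywhere except in Theorem 10.

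**Remark 2.** Every normalized symmetric norm satisfies the assumption with $q=1$. The $l^p$-norms, $0<p\le\infty$, satisfy it with $q=\min\{p,1\}$.

A *rule* is a family of measurable functions $\hat n=\hat n_\delta(z)$ with values in $\mathbb N$. It may depend on $A$ and on the norm. We write

$$L_n=\|x_n^\delta-x\|,\qquad L_*=\inf_nL_n .$$

**Definition 3** (Efficiency). A rule *attains the constant* $\gamma>1$ if $\mathbb P\{L_{\hat n}>\gamma L_*\}\to0$ as $\delta\to0$ for every $x\in\mathcal X\setminus c_{00}$. It is *weakly efficient* if it attains every $\gamma>1$. It is *efficient* if, in addition, $\mathbb EL_{\hat n}^r/\mathbb EL_*^r\to1$ for all $r>0$ and all $x\in\mathcal X\setminus c_{00}$.

**Remark 4.** The benchmark $L_*$ is the error of an oracle which knows both $x$ and the noise. No source condition is imposed on $x$.

**Definition 5** (Effective Dimension). Let $\rho_n$ be the median of $\|N_n\|$, and let

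$$w_n=\max_{|h|_2\le1}\|(\sigma_kh_k)_{k\le n}\|,\qquad D_n=(\rho_n/w_n)^2 .$$

The sequences $\rho_n$ and $w_n\ge\sigma_n$ are nondecreasing and unbounded. By (3),

$$\mathbb P\{|\,\|N_n\|^q-\rho_n^q\,|>(w_nt)^q\}\le2e^{-t^2/2}. \tag{5}$$

Hence $D_n\to\infty$ implies $\sigma_n/\rho_n\to0$ and $\|N_n\|/\rho_n\to1$ in probability.

For $l^p$ with $p<\infty$ put $V_n=\sum_{k\le n}\sigma_k^p$ and $\vartheta=\min\{1,2/p\}$. Markov's inequality, applied to $\|N_n\|^p$ and to $\sum_{k\le n}\sigma_k^p\mathbf 1\{|\xi_k|\le1/8\}$, gives $\rho_n^p\asymp V_n$. Computing $w_n$ by Hölder's inequality we get

$$D_n\asymp\begin{cases}V_n^{2/p}\,\sigma_n^{-2},&p\ge2,\\[2pt] V_n^{2/p}\Big(\sum_{k\le n}\sigma_k^{2p/(2-p)}\Big)^{-(2-p)/p},&p<2,\end{cases} \tag{6}$$

and in particular

$$c\,(V_n/\sigma_n^p)^{\vartheta}\le D_n\le C\,(V_n/\sigma_n^p)^{2/p}. \tag{7}$$

## 3 Necessary Conditions

### 3.1 Reduction to a Fixed Noise Level

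Definition 3 concerns each $x$ separately. A category argument turns it into a uniform statement.

**Lemma 6** (Reduction Lemma). *Suppose that some rule attains the constant $\gamma$, and let $\alpha>0$. Then there is an $m$ with the following property. For every finite set $\mathcal V\subset c_{00}$ of vectors vanishing on $\{1,\dots,m\}$ there is a rule $\nu\ge m$ for the noise level $\delta=1$ such that*

$$\mathbb P_v\Big\{L_\nu>\gamma\inf_{n\ge m}L_n\Big\}\le\alpha\qquad(v\in\mathcal V). \tag{8}$$

*If the given rule is efficient and $r>0$, we can also achieve $\mathbb E_0\|z_{\le\nu}\|^r\le3\,\mathbb E\|N_m\|^r$, with $m$ depending on $r$ but not on $\mathcal V$.*

*Proof.* The sequences with $\sum_k|x_k|^q(1+\|e_k\|^q)<\infty$ form a complete metric space $\mathcal B\subset\mathcal X$, in which $c_{00}$ is dense and meagre. Let $\mathcal F_j$ be the set of $x\in\mathcal B$ such that $\mathbb P_x\{L_{\hat n}>\gamma L_*\}\le\alpha/2$ for all $\delta\le1/j$. In the efficient case we also require $\mathbb E_xL_{\hat n}^r\le2\,\mathbb E_xL_*^r$ for these $\delta$.

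For fixed $z$ the functions $L_n^q$ are Lipschitz in $x\in\mathcal B$, uniformly in $n$. By (4) the law of $z$ is continuous in $x$ in total variation. Fatou's lemma and truncation therefore show that $\mathbb P_x\{L_{\hat n}>\gamma L_*\}$ and $\mathbb E_xL_{\hat n}^r$ are lower semicontinuous. The same Lipschitz property holds for fixed $\xi$, so $\mathbb E_xL_*^r$ is continuous. Thus the $\mathcal F_j$ are closed.

They cover $\mathcal B\setminus c_{00}$. By Baire's theorem some $\mathcal F_j$ contains a neighbourhood of a vector $a\in c_{00}\setminus\{0\}$. Let $m$ be the last index with $a_m\ne0$.

For small $\delta$ all $x=a+\delta v$, $v\in\mathcal V\cup\{0\}$, lie in $\mathcal F_j$. The map $z\mapsto(z-a)/\delta$ transforms their data into data for $v$ at noise level one, and it divides the errors of all cut-offs $n\ge m$ by $\delta$. Put $\nu=\max\{\hat n,m\}$. As $\delta\to0$, the error of a cut-off $n<m$ tends to $\|a_{>n}\|>0$, while $L_*\to0$. Hence $\mathbb P\{\hat n<m,\ L_{\hat n}\le\gamma L_*\}\le\alpha/2$ for small $\delta$, and (8) follows. Finally, for $v=0$,

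$$\mathbb E\|N_\nu\|^r\le\delta^{-r}\mathbb E_aL_{\hat n}^r+\mathbb E\|N_m\|^r\le3\,\mathbb E\|N_m\|^r .\qquad\square$$

This proof used neither permutation invariance nor monotonicity of the norm.

### 3.2 The Operator

**Lemma 7.** *If some rule attains the constant $2$, then with $B=16\cdot4^{1/q}$*

$$\sum_{j\ge0}\ \max_{n:\,2^j\le\rho_n<2^{j+1}}e^{-BD_n}<\infty , \tag{9}$$

*where empty maxima are zero. In particular $D_n\to\infty$. If some rule is efficient, then $D_n/\ln\rho_n\to\infty$.*

*Proof.* Apply Lemma 6 with $\gamma=2$ and $\alpha=1/4$. Consider $n$ so large that $w_n^q\ge2w_m^q$. Let $u=(\sigma_kh_k)_{k\le n}$ be extremal in the definition of $w_n$. Then $\|u_{>m}\|^q\ge w_n^q/2$. The vector $v^n=4\rho_nu_{>m}/\|u_{>m}\|$ therefore satisfies $\|v^n\|=4\rho_n$ and $|Av^n|_2^2\le BD_n$.

Let $\mathcal V$ consist of finitely many $v^n$, and put

$$E_n=\{\|z_{\le\nu}-v^n\|\le2\rho_n\}.$$

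Under $v^n$ we have $L_n=\|N_n\|\le\rho_n$ with probability at least $1/2$. So (8) gives $\mathbb P_{v^n}(E_n)\ge1/4$, and (4) gives

$$\mathbb P_0(E_n)\ge e^{-BD_n}/16 .$$

On $E_n$ we have $(4^q-2^q)\rho_n^q\le\|z_{\le\nu}\|^q\le(4^q+2^q)\rho_n^q$. If we take at most one $n$ from each dyadic class in (9), the events $E_n$ therefore have bounded overlap. Summing their probabilities proves (9).

In the efficient case the moment bound of Lemma 6 shows that $\rho_n^re^{-BD_n}$ is bounded for each $r$. Hence $D_n/\ln\rho_n\to\infty$. $\square$

### 3.3 The Metric

Since $A$ is compact, the solution may contain a component of very high frequency which the data do not show. An efficient rule can only exist if such a component never changes which of two errors is smaller.

**Lemma 8.** *If a weakly efficient rule exists, then $\|\cdot\|=\|\cdot\|_p$ for some $0<p\le\infty$.*

*Proof.* Write $u\oplus h$ for the concatenation of two finite vectors. We first show that

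$$\|u\|<\|u'\|\quad\Longrightarrow\quad\|u\oplus h\|\le\|u'\oplus h\|. \tag{10}$$

Suppose not. After scaling there are $\gamma>1$ and $b>0$ with

$$\gamma\|u\|<1<\|u'\|/\gamma,\qquad \gamma\|u'\oplus h\|<b<\|u\oplus h\|/\gamma .$$

Take $m$ from Lemma 6 with this $\gamma$ and $\alpha=1/5$. We may assume that $u$ and $u'$ have the same length $l$. For large $n$ let $v$ and $v'$ be $\rho_nu$ and $\rho_nu'$ placed on the indices $n-l+1,\dots,n$. Choose $M>n$ with $\sigma_M\ge n\rho_n$, and let $\tilde h$ be $\rho_nh$ placed on the indices from $M$ on. Then $|A\tilde h|_2\to0$. Let $\nu$ belong to $\mathcal V=\{v,v',v+\tilde h,v'+\tilde h\}$.

Call $\nu$ *early* if $\nu\le n-l$ and *late* otherwise, and put $G=\{\|N_n+\tilde h\|\le b\rho_n\}$. By Lemma 7 and (5), in probability,

$$\|N_n\|/\rho_n\to1,\qquad\|N_n-N_{n-l}\|/\rho_n\to0,\qquad\|N_m\|/\rho_n\to0 .$$

*The pair $v$, $v+\tilde h$.* Under $v$, a late choice has $L_\nu\ge\|N_{n-l}\|$, whereas $L_m/\rho_n\to\|u\|$. So (8) gives $\mathbb P_v(\text{late})\le\alpha+o(1)$. Under $v+\tilde h$, an early choice has $L_\nu\ge\rho_n\|u\oplus h\|$, which exceeds $\gamma L_n$ on $G$. So $\mathbb P_{v+\tilde h}(G,\text{early})\le\alpha$. In both cases $G$ is the same function of the data. By (4), $\mathbb P(G)\le2\alpha+o(1)$.

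*The pair $v'$, $v'+\tilde h$.* Under $v'$, an early choice has $L_\nu\ge\rho_n\|u'\|$, whereas $L_n/\rho_n\to1$. So $\mathbb P_{v'}(\text{early})\le\alpha+o(1)$. Under $v'+\tilde h$, a late choice has

$$L_\nu\ge\min\{\|N_{n-l}+\tilde h\|,\ \sigma_M|\xi_M|\}.$$

On $G^c$ this is at least $(b-o_{\mathbb P}(1))\rho_n$, whereas $L_m/\rho_n\to\|u'\oplus h\|$. So $\mathbb P_{v'+\tilde h}(G^c,\text{late})\le\alpha+o(1)$. As before, $\mathbb P(G^c)\le2\alpha+o(1)$.

Together these give $1\le4/5+o(1)$, a contradiction. This proves (10).

By continuity, $\|u\|=\|u'\|$ now implies $\|u\oplus h\|=\|u'\oplus h\|$. Hence any block of a vector may be replaced by a single coordinate equal to the norm of the block. It follows that $F(n)=\|e_1+\dots+e_n\|$ is multiplicative. It is also nondecreasing, and comparing powers of $n$ with powers of $2$ gives $F(n)=n^a$ for some $a\ge0$.

If $a=0$, monotonicity shows that $\|\cdot\|$ is the maximum norm. If $a>0$, replacing blocks gives $\|(n_1^a,\dots,n_l^a)\|=(n_1+\dots+n_l)^a$ for all positive integers $n_i$. By homogeneity and continuity, $\|\cdot\|=\|\cdot\|_{1/a}$. $\square$

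### 3.4 The Maximum Norm and Function Spaces

**Theorem 9.** *Let $\|\cdot\|=\|\cdot\|_\infty$ and $\gamma_0=(1+\sqrt5)/2$.*

*(a) For no operator $A$ does a rule attain a constant $\gamma<\gamma_0$.*

*(b) If $D_n/\ln\ln\rho_n\to\infty$, then the rule $\hat n=\max\{k:|z_k|>\gamma_0\delta\rho_k\}$, with $\hat n=1$ if there is no maximum, attains every $\gamma>\gamma_0$. The condition holds for $\lambda_k\asymp k^{-\beta}$, $\beta>0$, where $D_n\asymp\ln n$.*

*Proof.* (a) Suppose that $\gamma<\gamma_0$ is attained. By Lemma 7, $D_n=\rho_n^2/\sigma_n^2\to\infty$. Since $\gamma<1+1/\gamma$, there are positive numbers with

$$a+b>\gamma,\qquad\max\{\gamma a,b\}<b_1<b_2<1 .$$

Let $I=\{k\le n:\rho_k>b_1\rho_n\}=\{l+1,\dots,n\}$; then $l\to\infty$ with $n$. Apply Lemma 6 with $\alpha=1/4$ to

$$v^0=a\rho_n\mathbf 1_I,\qquad v^k=v^0+b\rho_ne_k\quad(k\in I).$$

Under $v^0$ we have $L_m/\rho_n\to a$, while $\nu>l$ implies $L_\nu\ge\|N_{l+1}\|\ge(b_1-o_{\mathbb P}(1))\rho_n$. Under $v^k$ we have $L_n=\|N_n\|$, while $\nu\le l$ implies $L_\nu\ge(a+b)\rho_n$. Hence, uniformly in $k$,

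$$\mathbb P_{v^0}\{\nu>l\}\le\tfrac14+o(1),\qquad\mathbb P_{v^k}\{\nu\le l\}\le\tfrac14+o(1). \tag{11}$$

Put $s_k=b\rho_n/\sigma_k$, $t_k=b_1\rho_n/\sigma_k$ and $Z=\sum_{k\in I}e^{-t_k^2/2}$. By (5), with probability tending to one $\|N_l\|<b_2\rho_n<\|N_n\|$, so that some $k\in I$ has $\sigma_k|\xi_k|>b_2\rho_n$. The union bound gives

$$1-o(1)\le\sum_{k\in I}e^{-b_2^2\rho_n^2/(2\sigma_k^2)}\le Ze^{-(b_2^2-b_1^2)D_n/2},$$

and thus $Z\to\infty$.

With $\pi_k=e^{-t_k^2/2}/Z$, the density of $\sum_k\pi_k\mathbb P_{v^k}$ with respect to $\mathbb P_{v^0}$ is $\sum_k\pi_ke^{s_k\xi_k-s_k^2/2}$. Restrict the $k$-th term to $\{\xi_k\le t_k\}$. The discarded part has mean at most $\mathbb P\{\xi_1>(b_1-b)\sqrt{D_n}\}\to0$. The remaining part has variance at most $\sum_k\pi_k^2e^{t_k^2/2}=1/Z\to0$. So the density tends to $1$ in $L^1$, which contradicts (11).

(b) Given $\varepsilon>0$, apply (5) with $t=\varepsilon\sqrt{D_n}$ to the last index of each nonempty class $\{n:(1+\varepsilon)^{j-1}<\rho_n\le(1+\varepsilon)^j\}$. The probabilities are summable by assumption. Hence $\limsup_n\|N_n\|/\rho_n\le1$ almost surely. It follows that only finitely many $k$ satisfy $|z_k|>\gamma_0\delta\rho_k$. Moreover $\hat n\to\infty$ as $\delta\to0$, because $x\notin c_{00}$.

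Let $s=\min_n\max\{\|x_{>n}\|,\delta\rho_n\}$. Then $s\to0$, and

$$s\ge\min\{|x_k|,\delta\rho_k\}\quad\text{for all }k. \tag{12}$$

The first $n_1$ with $\|x_{>n_1}\|<s$ tends to infinity and satisfies $\delta\rho_{n_1}\ge s$. Hence $L_*\ge\min\{s,\delta\|N_{n_1}\|\}\ge(1-o_{\mathbb P}(1))s$.

By the definition of $\hat n$ we have $|x_{\hat n}|\ge(\gamma_0-1-o(1))\delta\rho_{\hat n}$. Since $\gamma_0-1=1/\gamma_0$, (12) gives $\delta\|N_{\hat n}\|\le(\gamma_0+o(1))s$.

Finally let $k$ be the last index with $|x_k|>(\gamma_0+\varepsilon)s$. It is deterministic and tends to infinity, and $\delta\rho_k\le s$ by (12). Since $\sigma_k/\rho_k\to0$, we have $|z_k|>\gamma_0\delta\rho_k$ with probability tending to one. In that case $\|x_{>\hat n}\|\le(\gamma_0+\varepsilon)s$. As $L_{\hat n}=\max\{\delta\|N_{\hat n}\|,\|x_{>\hat n}\|\}$, the claim follows. $\square$

**Theorem 10.** *Let $0<p<\infty$, $p\ne2$. Let $A$ act on $L^2(0,1)$, and replace Assumption 1 by $\|x\|=\|\sum_kx_k\phi_k\|_{L^p(0,1)}$. If $p>2$, assume that the $\phi_k$ span a dense subspace of $L^p(0,1)$. Then there is a constant $\gamma>1$, depending only on $p$, which no rule attains.*

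*Proof.* Let $g_0$ be $1$-periodic, equal to $2$ on $[0,1/3)$ and to $-1$ on $[1/3,1)$. It has mean zero, and the derivative of $c\mapsto\|c+g_0\|^p$ at $0$ is $p(2^{p-1}-2)/3\ne0$. So some multiple $g$ of $g_0$ satisfies $\|1+g\|<\|g\|$. Fix $1<\gamma<\|g\|/\|1+g\|$ and suppose that $\gamma$ is attained. Take $m$ from Lemma 6 with $\alpha=1/4$.

Let $v=t\phi_{m+1}/\|\phi_{m+1}\|$ with $t$ large. As $j\to\infty$, the functions $h_j=v\cdot g(j\,\cdot)$ tend weakly to zero in $L^2$, and

$$\|h_j\|\to t\|g\|,\qquad\|v+h_j\|\to t\|1+g\|.$$

In particular $Ah_j$ and the first $m$ coefficients of $h_j$ tend to zero. By approximation in $L^{\max\{p,2\}}$ we find for each $t$ an $h\in c_{00}$, vanishing on $\{1,\dots,m\}$, such that $|Ah|_2\to0$, $\|h\|/t\to\|g\|$ and $\|v+h\|/t\to\|1+g\|$ as $t\to\infty$.

Take $\mathcal V=\{v,v+h\}$. Under $v$ we have $L_{m+1}=\|N_{m+1}\|$. So the event $\{\|z_{\le\nu}-v\|\le\sqrt t\}$ has probability at least $3/4-o(1)$, and by (4) the same holds under $v+h$. Under $v+h$, however, $L_\nu/t\to\|g\|$ on this event, while $L_m/t\to\|1+g\|$. This contradicts (8). $\square$

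## 4 An Efficient Balancing Principle in $l^p$ Spaces

From now on $\|\cdot\|=\|\cdot\|_p$ with $0<p<\infty$ and $q=\min\{p,1\}$, except in Theorem 15, which concerns all norms of Assumption 1. We put $\tau_k=\delta\sigma_k$, $\mu_p=\mathbb E|\xi_1|^p$ and

$$R_n=\mathbb EL_n^p=\mu_p\delta^pV_n+\sum_{k>n}|x_k|^p .$$

Let $n_*$ be the first minimizer of $R_n$ and $R_*=R_{n_*}$. As $\delta\to0$ we have $R_*\to0$, and hence $n_*\to\infty$ if $x\notin c_{00}$.

### 4.1 Norms and Expectations

Fix a real even Schwartz function $K$ whose Fourier transform is supported in $[-1,1]$ and equals one near zero. For $T\ge1$ define $H_T$ and $g_T$ by

$$\widehat H_T(\omega)=\widehat K(\omega/T)e^{\omega^2/2},\qquad g_T(a)=\int|a-u|^pH_T(u)\,du .$$

**Lemma 11.** *For all real $a,b$ and with $\Lambda=e^{T^2}$,*

$$\big|\mathbb Eg_T(a+\xi_1)-|a|^p\big|\le CT^{-p}, \tag{13}$$

$$|g_T(a)-g_T(b)|\le C\Lambda|a-b|^q(1+|a|+|b|)^{p-q}, \tag{14}$$

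*where $C$ does not depend on $T$. If $p$ is an even integer, the left side of (13) vanishes and (14) holds with $\Lambda=1$.*

*Proof.* The convolution of $H_T$ with the standard normal density is $TK(T\,\cdot)$. By scaling, (13) reduces to the boundedness of $\int|a-u|^pK(u)\,du-|a|^p$. This is clear for $|a|\le1$.

For $|a|>1$ let $P$ be the Taylor polynomial of $u\mapsto|a-u|^p$ at zero of degree $j=\lfloor p\rfloor$. Then

$$\big||a-u|^p-P(u)\big|\le C|u|^{j+1}|a|^{p-j-1}\le C|u|^{j+1}.$$

For $|u|\le|a|/2$ this is Taylor's theorem, and otherwise each term obeys the bound separately. Since $\int PK=P(0)$, we obtain (13).

The $i$-th derivative of $\widehat H_T$ is supported in $[-T,T]$ and bounded by $C_iT^ie^{T^2/2}$. Hence $\int(1+|u|)^p|H_T(u)|\,du\le Ce^{T^2}$. Now (14) follows from

$$\big||a|^p-|b|^p\big|\le C|a-b|^q(|a|+|b|)^{p-q}. \tag{15}$$

For even $p$, $g_T$ is a polynomial with $\mathbb Eg_T(a+\xi_1)=a^p$. It is therefore the Hermite polynomial of degree $p$, whatever $T$ is. $\square$

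For the next definition and two lemmas assume $D_n\to\infty$. Let $\eta_n\in(0,1]$ be nonincreasing with $\eta_n\to0$ and $\eta_n\ge D_n^{-1/2}$ for large $n$. Put

$$T_n^2=\max\Big\{1,\frac q4\ln\frac1{\eta_n}\Big\},\qquad\Lambda_n=e^{T_n^2}\le e\,\eta_n^{-q/4},\qquad X_k=\tau_k^p\,g_{T_k}(z_k/\tau_k).$$

**Definition 12** (Deconvolved Balancing Index). Let $U_n=\sum_{k\le n}(\mu_p\tau_k^p-X_k)$. We define $\hat n$ as the first minimizer of $U_n$, and $\hat n=1$ if there is none.

Equivalently, $\hat n$ is the first $n$ such that $\sum_{n<k\le m}X_k\le\mu_p\delta^p(V_m-V_n)$ for all $m>n$. This is a balancing principle in which $\|x_m^\delta-x_n^\delta\|^p$ is replaced by an estimate of its noise-free counterpart. For $p=2$ it is the rule of Mallows [4].

### 4.2 Probabilities

For $0\le m<n$ let $S_{m,n}=\delta^pV_n+\sum_{m<k\le n}|x_k|^p$. Define

$$M_n=\max_{0\le m<n}\frac{\big|\sum_{m<k\le n}(X_k-\mathbb EX_k)\big|}{S_{m,n}},\qquad M_n'=\max_{0\le m<n}\frac{\big|\sum_{m<k\le n}\sigma_k^p(|\xi_k|^p-\mu_p)\big|}{V_n}.$$

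**Lemma 13.** *For $0\le t\le\sqrt{D_n}$,*

$$\mathbb P\Big\{M_n>C\Lambda_n\Big(D_n^{-\min\{p,2\}/4}+(t^2/D_n)^{q/2}\Big)\Big\}\le e^{-t^2/2}.$$

*The bound holds with $1$ in place of $\Lambda_n$ for $M_n'$, and for $M_n$ if $p$ is even.*

*Proof.* Put $a_k=\tau_k^p+|x_k|^p$, so that $a_k\le S_{k-1,n}$ for $k\le n$. Since $\vartheta\le\min\{1,2q/p\}$, (14) gives

$$\operatorname{Var}X_k\le C\Lambda_n^2\,\tau_k^{2q}a_k^{2-2q/p}\le C\Lambda_n^2\,\tau_n^{p\vartheta}\,a_k\,S_{k-1,n}^{1-\vartheta}.$$

Furthermore

$$\sum_{k\le n}a_kS_{k-1,n}^{-1-\vartheta}\le(\delta^pV_n)^{-\vartheta}+\int_{\delta^pV_n}^\infty s^{-1-\vartheta}ds\le C(\delta^pV_n)^{-\vartheta}.$$

The Hájek–Rényi inequality [20] states that $\mathbb P\{\max_jc_j|Y_1+\dots+Y_j|\ge s\}\le s^{-2}\sum_jc_j^2\operatorname{Var}Y_j$ for independent centered $Y_j$ and nonincreasing $c_j>0$. We apply it in the order $k=n,n-1,\dots,1$ and use (7):

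$$\mathbb P\{M_n\ge s\}\le Cs^{-2}\Lambda_n^2(\sigma_n^p/V_n)^\vartheta\le Cs^{-2}\Lambda_n^2D_n^{-\min\{p,2\}/2}.$$

So for large $C$ the closed set

$$B=\{M_n\le C\Lambda_nD_n^{-\min\{p,2\}/4},\ \|N_n\|^p\le4\mu_pV_n\}\subset\mathbb R^n$$

has Gaussian measure at least $1/2$.

Move a point of $B$ by a Euclidean distance at most $t$. Then $N_n$ changes by at most $w_nt\le\rho_n$ in norm. By (14) and Hölder's inequality, $\sum_{m<k\le n}X_k$ changes by at most

$$C\Lambda_n(\delta w_nt)^qS_{m,n}^{1-q/p}\le C\Lambda_n(t^2/D_n)^{q/2}S_{m,n}.$$

The claim follows from (3). The only property of $g_T$ we used is (14). For $M_n'$ take $x=0$ and $|\cdot|^p$ in place of $g_T$. $\square$

Put

$$\varepsilon_n=\eta_n^{q/4}+V_n^{-1}\sum_{k\le n}\sigma_k^pT_k^{-p},\qquad\Delta_r(N)=\sup_{n\ge N}\varepsilon_n+\sum_{n\ge N}V_n^{r/p}e^{-\eta_nD_n/5}.$$

Since $T_k\to\infty$, we have $\varepsilon_n\to0$. Apply Lemma 13 with $t^2=\eta_nD_n$ and add the bias (13). For large $n$ this gives an event $\Omega_n$ with $\mathbb P(\Omega_n^c)\le2e^{-\eta_nD_n/2}$ on which, for all $1\le m\le n$,

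$$\Big|\sum_{m<k\le n}(X_k-|x_k|^p)\Big|\le C\varepsilon_nS_{m,n},\qquad|L_m^p-R_m|\le C\varepsilon_n\delta^pV_n . \tag{16}$$

**Lemma 14** (Oracle Inequality). *Assume $\Delta_0(1)<\infty$. There is an $n_0$ such that for all $x\in\mathcal X$ and $\delta>0$ with $n_*\ge n_0$*

$$\mathbb P\{L_{\hat n}>(1+C\Delta_0(n_*))L_*\}\le C\Delta_0(n_*).$$

*If $r>0$ and $\Delta_r(1)<\infty$, then also, with $n_0$ and $C$ depending on $r$,*

$$(1-C\Delta_r(n_*))R_*^{r/p}\le\mathbb EL_*^r\le\mathbb EL_{\hat n}^r\le(1+C\Delta_r(n_*))R_*^{r/p}.$$

*Proof.* Let $\bar\varepsilon=\sup_{n\ge n_*}\varepsilon_n$, which is small for large $n_0$. Since $S_{m,n}\le C(R_m+R_n)$, on $\Omega_n$ with $n\ge n_*$ we have

$$|(U_n-U_m)-(R_n-R_m)|\le C\bar\varepsilon(R_m+R_n)\qquad(m\le n). \tag{17}$$

By the Borel–Cantelli lemma $U_n\to\infty$ almost surely, so the minimizer exists. Let $J=\max\{\hat n,n_*\}$.

*Main behavior.* On $\{J=n\}\cap\Omega_n$, the inequality $U_{\hat n}\le U_{n_*}$ and (17) give $R_{\hat n}\le(1+C\bar\varepsilon)R_*$. By (16),

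$$L_{\hat n}^p\le(1+C\bar\varepsilon)R_* .$$

On $\bigcap_{n\ge n_*}\Omega_n$, (16) gives $L_m^p\ge(1-C\bar\varepsilon)R_m$ for every $m$; for $m<n_*$ we use $\Omega_{n_*}$ and $R_*\le R_m$. Hence $L_*^p\ge(1-C\bar\varepsilon)R_*$ there. This proves the first claim and the lower bound for $\mathbb EL_*^r$.

*Tail behavior.* By (13), (14) and Young's inequality,

$$X_k\ge\tfrac12|x_k|^p-C\Lambda_k^{p/q}\tau_k^p(1+|\xi_k|^p).$$

If $\hat n<n_*$, then $\sum_{\hat n<k\le n_*}X_k\le\mu_p\delta^pV_{n_*}$. Combining the two inequalities, on $\{J=n\}$ we get

$$L_{\hat n}^p\le R_*+C\Lambda_n^{p/q}\delta^p(V_n+\|N_n\|^p).$$

For $\hat n\ge n_*$ this bound is immediate. Now $\delta^p\le CR_*$ and $\mathbb E\|N_n\|^{2r}\le CV_n^{2r/p}$. By the Cauchy–Schwarz inequality,

$$\sum_{n\ge n_*}\mathbb E\big[L_{\hat n}^r;\,J=n,\ \Omega_n^c\big]\le CR_*^{r/p}\sum_{n\ge n_*}\Lambda_n^{r/q}V_n^{r/p}e^{-\eta_nD_n/4}\le CR_*^{r/p}\Delta_r(n_*).$$

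The last step uses $\Lambda_n\le eD_n^{q/8}$ and $\eta_nD_n\ge\sqrt{D_n}$. $\square$

We can now prove the main result.

**Theorem 15.** *Let $A$ be compact and injective, let the noise be Gaussian and white, and let $\|\cdot\|$ satisfy Assumption 1. Consider spectral cut-off.*

*(a) An efficient rule exists if and only if $\|\cdot\|=\|\cdot\|_p$ for some $0<p<\infty$ and*

$$D_n/\ln V_n\to\infty .$$

*(b) If a weakly efficient rule exists, then $\|\cdot\|=\|\cdot\|_p$ for some $0<p<\infty$, and $\sum_ne^{-cD_n}<\infty$ for some $c>0$. Conversely, in such an $l^p$ a weakly efficient rule exists if this series converges for every $c>0$.*

*In both parts $D_n$ may be replaced by the right side of (6).*

*Proof.* *Necessity.* Lemma 8 and Theorem 9(a) identify the norm. The condition in (a) follows from Lemma 7. By (7), $e^{-D_n}\le C\sigma_n^p/V_n$, and the sum of $\sigma_n^p/V_n$ over each dyadic class in (9) is bounded by a constant. So (9) gives $\sum_ne^{-(B+1)D_n}<\infty$, with $B$ as in Lemma 7.

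*Sufficiency.* In both cases $D_n\to\infty$. In case (b), a diagonal argument gives $\eta_n'\to0$ with $\sum_ne^{-\eta_n'D_n/5}<\infty$. In case (a), take $\eta_n'=(\ln(e+V_n)/D_n)^{1/2}\to0$. We use Definition 12 with

$$\eta_n=\min\Big\{1,\ \sup_{k\ge n}\max\{\eta_k',D_k^{-1/2}\}\Big\}.$$

In case (b) we obtain $\Delta_0(N)\to0$. In case (a) we have $\eta_nD_n/\ln V_n\to\infty$, and by (7), for every $r\ge0$,

$$V_n^{r/p}e^{-\eta_nD_n/5}\le CV_n^{-1}e^{-\sqrt{D_n}/10}\le C\sigma_n^p/V_n^2 .$$

This is summable, so $\Delta_r(N)\to0$. Since $n_*\to\infty$ for $x\notin c_{00}$, Lemma 14 completes the proof. $\square$

The two conditions in (b) differ in the quantifier on $c$, and we leave the operators between them undecided. The standard examples are not affected. For $\lambda_k\asymp k^{-\beta}$ we have $D_n\asymp n^\vartheta$, and an efficient rule exists for all $\beta>0$. For $\lambda_k\asymp\exp(-k^a)$ with $0<a<1$ we have $D_n\asymp n^{(1-a)\vartheta}$ and $\ln V_n\asymp n^a$, whereas $D_n$ is bounded for $a\ge1$. This gives the thresholds stated in the introduction.

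### 4.3 Rates

**Theorem 16.** *Let $\lambda_k\asymp k^{-\beta}$ with $\beta>0$, let $0<p<\infty$ and $r>0$. Put $\Gamma(n)=n^{-1/p}$ if $p$ is an even integer and $\Gamma(n)=(\ln n)^{-p/2}$ otherwise. There are $n_0$, $C$ and $c>0$ such that the following holds in $l^p$.*

*(a) For all $x\in\mathcal X$ and $\delta>0$ with $n_*\ge n_0$, the rule of Definition 12 with $\eta_n=n^{-\vartheta/3}$ satisfies*

$$\mathbb EL_{\hat n}^r\le(1+C\,\Gamma(n_*))\,\mathbb EL_*^r .$$

*(b) For every rule, every $\delta>0$ and every $n\ge n_0$ there is an $x\in\mathcal X$ with $n\le n_*\le2n$ and*

$$\mathbb EL_{\hat n}^r\ge(1+c\,\Gamma(n))\,\mathbb EL_*^r .$$

*Proof.* (a) Here $T_k^2\asymp\ln(k+1)$ and $\eta_nD_n\asymp n^{2\vartheta/3}$, so $\Delta_r(N)\le C(\ln N)^{-p/2}$. Lemma 14 settles the case where $p$ is not even.

For even $p$ we have $\mathbb EX_k=|x_k|^p$. Put $m_j=2^jn_*$ and $Y=\sup_{j\ge0}\min\{1,M_{m_j}+M'_{m_j}\}$. Integrating the tail bound of Lemma 13 gives

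$$\mathbb EY^2\le C\sum_jD_{m_j}^{-1}\le Cn_*^{-2/p}.$$

For $n>n_*$ choose $m_j\in[n,2n)$. Sums over $(n_*,n]$ and $(0,n]$ are differences of two sums ending at $m_j$, and $V_{m_j}\le CV_n$. For $n\le n_*$ we use $m_0$. If $Y<1$, it follows for all $n$ that

$$|(U_n-U_{n_*})-(R_n-R_*)|\le CYR_n,\qquad|L_n^p-R_n|\le CYR_n .$$

So $L_{\hat n}\le(1+CY)L_*$ whenever $Y$ is below a small constant. Consequently $L_{\hat n}^r-L_*^r\le CYL_{\hat n}^r$ in all cases. The Cauchy–Schwarz inequality and Lemma 14, applied with $r$ and $2r$, prove (a).

(b) By scaling let $\delta=1$. We use vectors supported on $\{n,\dots,2n\}$ with $|x_n|^p=2\mu_pV_n$. They satisfy $n\le n_*\le2n$ and $\mathbb EL_*^r\le\mathbb E\|N_{2n}\|^r\le CV_n^{r/p}$. With probability tending to one, $L_*^p\asymp V_n$ and $L_m\ge L_n$ for all $m<n$. Moreover $L_m\ge L_{2n}$ for $m>2n$. We may therefore assume $n\le\hat n\le2n$. It suffices to find a distribution of such $x$ under which

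$$L_{\hat n}^p-L_*^p\ge c\,\Gamma(n)V_n \tag{18}$$

holds with probability bounded away from zero.

*Even $p$.* By Chebyshev's inequality there is a constant $b$ such that

$$G=\Big\{\Big|\sum_{n<k<2n}\sigma_k^p(|\xi_k|^p-\mu_p)\Big|\le bn^{-1/p}V_n\Big\}$$

has probability at least $1/2$. Let $x_k=0$ for $n<k<2n$ and $x_{2n}=s_\pm>0$, where

$$s_\pm^p=\mu_p(V_{2n-1}-V_n)\pm3bn^{-1/p}V_n .$$

Then $G$ is a function of the data, and $|s_+-s_-|\le C\sigma_{2n}$. We have $L_m\ge L_n$ for $n\le m<2n$, and $L_n^p-L_{2n}^p=s_\pm^p-\sum_{n<k\le2n}\sigma_k^p|\xi_k|^p$. So, up to an event of vanishing probability, (18) holds on $G\cap\{\hat n=2n\}$ under $s_-$ and on $G\cap\{\hat n<2n\}$ under $s_+$. One of these two events has probability at least $1/4$ under $s_-$. If it is the second, (4) bounds its probability under $s_+$ away from zero.

*Other $p$.* Let $h\ne0$ be a real even Schwartz function with $\widehat h\ge0$ supported in $\{1\le|\omega|\le2\}$. Then $\int h=0$. Away from the origin, the Fourier transform of $|u|^p$ is a nonzero multiple of $\sin(\pi p/2)|\omega|^{-1-p}$. Hence $\int|u|^ph\ne0$. After multiplying $h$ by a constant, its positive and negative parts $h_\pm$ have integral $1/2$, and $\int|u|^ph=2b>0$.

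Let $T^2=8\ln n$. Let $\pi_\pm$ be the probability measure consisting of the density $Th_\pm(Tu)$ and an atom of mass $1/2$ at the point $a>0$ given by

$$a^p=2\mu_p-T^{-p}\int|u|^p|h(u)|\,du .$$

The $p$-th absolute moment of $\pi_\pm$ is $\mu_p\pm bT^{-p}$, and its $2p$-th absolute moment is bounded.

The convolutions of $\pi_+$ and $\pi_-$ with $\mathcal N(0,1)$ differ by a function with Fourier transform $F(\omega)=\widehat h(\omega/T)e^{-\omega^2/2}$. Its $L^1$-norm is at most

$$C(\|F\|_{L^2}+\|F'\|_{L^2})\le Ce^{-T^2/4}=Cn^{-2}.$$

Draw $x_k/\sigma_k$, $n<k\le2n$, independently from $\pi_\pm$. The two resulting laws of the data have total variation distance $O(1/n)$. By Kolmogorov's maximal inequality, uniformly in $n\le m\le2n$,

$$L_m^p-L_n^p=\mp bT^{-p}(V_m-V_n)+O_{\mathbb P}(n^{-1/2}V_n).$$

Let $E=\{V_{\hat n}\le(V_n+V_{2n})/2\}$, and note that $V_{2n}-V_n\ge V_n$. Up to an event of vanishing probability, (18) holds on $E$ under $\pi_+$ and on $E^c$ under $\pi_-$. These two probabilities add up to $1-O(1/n)$. $\square$

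### 4.4 Other Regularization Operators

The construction also applies to smooth filters. Here the data are used up to a look-ahead index beyond $n$, a device related to the look-ahead in [3].

**Theorem 17.** *Let $\lambda_k\asymp k^{-\beta}$ with $\beta>0$, and let $0<p<\infty$. Replace spectral cut-off by $x_n^\delta=(f_{nk}z_k)_k$, where $0\le f_{nk}\le1$ and*

$$\lim_{n\to\infty}f_{nk}=1,\qquad f_{nk}\ge c\ \ (k\le n),\qquad f_{nk}\le C(n/k)^a\ \text{ for some }a>\beta+1/p .$$

*Then a weakly efficient rule exists in $l^p$.*

For $\beta>1/p$ this covers Tikhonov regularization with parameters $n^{-2\beta}$ and Landweber iteration with $\lceil n^{2\beta}\rceil$ steps of size $1/(2\lambda_1^2)$. In both cases $a=2\beta$.

*Proof.* Keep $T_k$, $X_k$ as in Theorem 16(a). Put $\Phi_{nk}(t)=\mathbb E|(1-f_{nk})t-f_{nk}\tau_k\xi_1|^p$ for $t\in\mathbb R$. Now

$$R_n=\mathbb EL_n^p=\sum_k\Phi_{nk}(x_k)\asymp\delta^pV_n+\sum_k|(1-f_{nk})x_k|^p .$$

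Let $l(n)=\lceil C_0n\ln\ln(n+20)\rceil$, with $C_0\ge1$ so large that $f_{nk}\le1/2$ for $k>C_0n$. Then

$$\sum_{k>l(n)}|x_k|^p\le CR_n,\qquad\delta^pV_{l(n)}\le C(\ln\ln(n+20))^{\beta p+1}R_n . \tag{19}$$

We choose $\hat n$ as the first minimizer of $U_n=W_n-\sum_{k\le l(n)}X_k$, where

$$W_n=\sum_{k\le l(n)}\int\Phi_{nk}(z_k-\tau_ku)H_{T_k}(u)\,du .$$

In the following estimates $o(1)$ refers to $n\to\infty$ and is uniform in $x$ and $\delta$.

*Deterministic errors.* We have $\sum_{k>l(n)}f_{nk}^p(|x_k|^p+\tau_k^p)=o(R_n)$. By (15) and Hölder's inequality, $\sum_{k>l(n)}|\Phi_{nk}(x_k)-|x_k|^p|=o(R_n)$. By (13), rescaled, and (19),

$$\Big|\mathbb EW_n-\sum_{k\le l(n)}\Phi_{nk}(x_k)\Big|\le C\sum_{k\le l(n)}\tau_k^pT_k^{-p}=o(R_n).$$

*Fluctuations.* Both $L_n^p$ and $W_n$ are sums of independent terms. By (15), for $r\ge2$ the centered $k$-th term has $L^r(\mathbb P)$-norm at most $C_r\Lambda\,\alpha_k^{q/p}a_k^{1-q/p}$, where $a_k=\alpha_k+|(1-f_{nk})x_k|^p$. For $L_n^p$ we take $\alpha_k=(f_{nk}\tau_k)^p$ and $\Lambda=1$. For $W_n$ we take $\alpha_k=\tau_k^p$, $k\le l(n)$, and $\Lambda=\Lambda_{l(n)}\le e\,l(n)^{\vartheta/12}$. In both cases $\max_k\alpha_k\le n^{-1+o(1)}R_n$ and $\sum_ka_k\le n^{o(1)}R_n$.

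For independent centered $Y_k$, the Marcinkiewicz–Zygmund inequality [20] gives $\|\sum_kY_k\|_{L^r}^2\le C_r\sum_k\|Y_k\|_{L^r}^2$. So the two centered sums have $L^r$-norm at most

$$C_r\Lambda\,(\max_k\alpha_k)^{\vartheta/2}\Big(\sum_ka_k\Big)^{1-\vartheta/2}\le C_rn^{-\vartheta/3}R_n .$$

We use Markov's inequality with $r>3/\vartheta$. The sums of $X_k-|x_k|^p$ over $l(m)<k\le l(n)$ are controlled by the first bound in (16) on $\Omega_{l(n)}$, together with (19). All exceptional probabilities are summable in $n$. Hence $U_n\to\infty$ almost surely, and for each $\varepsilon>0$ there is an $n_0$, independent of $\delta$, such that with probability at least $1-\varepsilon$

$$|(U_n-U_m)-(R_n-R_m)|\le\varepsilon(R_n+R_m),\qquad|L_n^p-R_n|\le\varepsilon R_n\qquad(m,n\ge n_0). \tag{20}$$

*Small indices.* Fix $x\in\mathcal X\setminus c_{00}$. For fixed $n$ and $\delta\to0$, almost surely

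$$L_n^p\to\sum_k|(1-f_{nk})x_k|^p,\qquad U_n+\|x\|^p\to\sum_{k\le l(n)}|(1-f_{nk})x_k|^p+\sum_{k>l(n)}|x_k|^p .$$

Both limits are positive for each $n$ and tend to zero as $n\to\infty$. So with probability tending to one, $\hat n\ge n_0$ and $L_*=\inf_{n\ge n_0}L_n$. In that case (20) gives $L_{\hat n}\le(1+C\varepsilon)L_*$. Since $\varepsilon$ can be taken arbitrarily small, the rule is weakly efficient. $\square$
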